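\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cov}{\textrm{cov}}
\newcommand{\cum}{\textrm{cum}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{defin}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{\bf The quantile spectral density and the distance between GARCH and linear time series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we ask whether linear time series, with arbitrary coefficients and innovations, can come arbitrarily close to the quantile spectral density of an ARCH type process. The answer can differ for the process and for its squares. We show that every covariance stationary Gaussian GARCH process lies at a positive distance from the whole class of linear processes. The same holds for Student ARCH$(p)$ processes, for Student GARCH$(1,1)$ processes outside one line of parameters, and for ARCH$(1)$ processes whose innovations are any scale mixture of normals. In contrast, for every ARCH coefficient in $(0,1)$ we give an explicit innovation distribution under which the squared ARCH$(1)$ process is infinitely divisible. This process is a limit of finite moving averages, in its quantile covariances and in all its finite dimensional distributions.
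\end{abstract}

\section{Introduction}

Covariances cannot tell an ARCH process from a linear one: the process is white noise, and its squares have the covariances of an autoregression. For this reason Lee and Subba Rao (2011) base a goodness of fit test on the quantile spectral density, which records the distribution of $(X_0,X_r)$ at every lag (see Hong (1999) and Dette, Hallin, Kley and Volgushev (2015) for related spectra). Their simulations show that the test distinguishes a squared ARCH$(1)$ process from the Gaussian AR$(1)$ process with the same covariances. However, this is only one linear model. One may ask whether a better chosen linear model, with a long filter and non-Gaussian innovations, could imitate the ARCH model as closely as we please.

There is reason to take this possibility seriously. Bickel and B\"uhlmann (1996, 1997) determine the closure of the linear processes and find that it is very large. Besides moving averages and Gaussian processes, it contains sums of a Poisson number of independent copies of general stationary processes. Their description does not say whether a process defined by a nonlinear recursion belongs to the closure. Kokoszka and Politis (2011) show that ARCH models fail even a weak form of linearity, but this concerns exact representations and does not exclude approximation. Dias, Han and McNeil (2024) study the symmetries of the bivariate distributions of GARCH processes, and point out that these distributions are generally not available in closed form. As far as we are aware, it has not been decided whether an ARCH process, or its square, can be a limit of linear processes.

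In this paper we show that both outcomes occur. In Section \ref{sec:dist} we define the distance from a time series to the linear models, using the limit of the test statistic of Lee and Subba Rao. In Section \ref{sec:sep} we show that this distance is positive for the most commonly used GARCH models. No moment, causality or mixing conditions are placed on the competing linear models. The obstruction lies in the behaviour of the bivariate characteristic functions at infinity. In Section \ref{sec:sq} we give a family of ARCH$(1)$ processes whose squares are at distance zero from the linear models, although the processes themselves are not. All proofs are given in the Appendix.

\section{The distance to the linear models}\label{sec:dist}

\subsection{Motivation}

By a linear process we mean $L_t=\mu+\sum_{j\in\mathbb Z}\theta_j\varepsilon_{t-j}$, where $\{\varepsilon_t\}$ are independent, identically distributed (iid) and the series converges almost surely. It is tempting to separate these processes from the GARCH by using cumulants. For example, a linear process with four moments satisfies
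\[
|\cum(L_0,L_0,L_1,L_1)|\le|\cum(L_0,L_0,L_0,L_0)|.
\]
But consider the Gaussian GARCH$(1,1)$ model with coefficients $0.06$ and $0.925$, which Lee and Subba Rao fit to the Microsoft returns. After standardising, the two sides are about $0.47$ and $0.96$, so there is no conflict. Moreover, moments need not converge when distribution functions do. We therefore need properties of linear processes which survive weak limits.

\subsection{The distance}

Let $\{X_t\}$ be strictly stationary with continuous marginal distribution $F$. Its quantile covariances are $C_r^X(x,y)=\cov(I(X_0\le x),I(X_r\le y))$, and their Fourier transform in $r$ is the quantile spectral density. Suppose that $\{X_t\}$ is the null model, but the data come from a linear process $\{L_t\}$. By the ergodic theorem, the statistic $\mathcal Q_T$ of Lee and Subba Rao, with a truncated lag window of fixed width $M$, converges to
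\[
D_M(X,L)=\frac1{2\pi}\sum_{|r|\le M}\int\!\!\int\big|C_r^L(x,y)-C_r^X(x,y)\big|^2dF(x)dF(y).
\]

\begin{defin}
Let $\mathcal D_M(X)=\inf_LD_M(X,L)$, where the infimum is over all linear processes. We say that $\{X_t\}$ is separated if $\mathcal D_M(X)>0$ for some $M$.
\end{defin}

Thus if $\{X_t\}$ is separated, one positive constant bounds the limit of $\mathcal Q_T$ from below, whichever linear model generated the data. If it is not, then for every lag window some linear model has almost the same smoothed quantile spectral density.

\section{Separation of GARCH and linear models}\label{sec:sep}

We work with the ARCH$(\infty)$ model, which contains the covariance stationary GARCH$(p,q)$ models.

\begin{assumption}\label{ass}
$\{X_t\}$ is the causal, finite variance, stationary solution of
\[
X_t=\sigma_tZ_t,\qquad\sigma_t^2=a_0+\sum_{j\ge1}a_jX_{t-j}^2,
\]
where $a_0>0$, $a_j\ge0$ and $0<\sum_{j\ge1}a_j<1$. The innovations are iid with $Z_t=W_t^{1/2}N_t$, where $N_t$ is standard normal, $W_t>0$ is independent of $N_t$, and $\Ex(W_t)=1$.
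\end{assumption}

Let $\phi_Z$ and $\phi$ be the characteristic functions of $Z_0$ and $X_0$. Both are positive, and we write $\psi=-\log\phi$. The results depend on
\begin{equation}\label{eq:k}
k=\lim_{s\to\infty}-s^{-1}\log\phi_Z(s).
\end{equation}
We have $k=\infty$ for Gaussian innovations, $k=\sqrt{\nu-2}$ for standardised Student $t_\nu$ innovations, $k=\sqrt3$ for logistic innovations and $k=0$ for Laplace innovations.

\subsection{A necessary condition and the Gaussian GARCH}

We start with a version of the decomposition of Bickel and B\"uhlmann (1997), in which the approximating processes need not have moments.

\begin{lemma}\label{lem:ridge}
Suppose Assumption \ref{ass} holds and $\{X_t\}$ is not separated. For any $t_1<t_2<t_3$ there is a random vector $Y$, with the same bivariate distributions as $(X_{t_1},X_{t_2},X_{t_3})$, such that
\begin{equation}\label{eq:ridge}
\Psi(v):=-\log|\Ex e^{iv'Y}|=\int\ell(v'c)\,\Pi(dc,d\ell),\qquad v\in\mathbb R^3.
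\end{equation}
Here $\Pi$ is a positive measure with $\int|c|^2d\Pi<\infty$, and $\ell$ is one of the three functions $x^2/2$, $1-\cos x$ and $\ell_0(x)$. The function $\ell_0$ is even and twice continuously differentiable, satisfies $0\le\ell_0\le\psi$, and only occurs with $|c|\le\sqrt3$.
\end{lemma}

To use the positivity in (\ref{eq:ridge}), we define
\[
m_r(s)=\frac{\Ex[X_r^2\cos(sX_0)]}{\phi(s)}\qquad\textrm{and}\qquad A_S[g]=\frac2{S^2}\int_0^S(S-s)g(s)ds.
\]

\begin{lemma}\label{lem:fejer}
Suppose Assumption \ref{ass} holds and $\{X_t\}$ is not separated. For each $r\ne0$ there is an $\bar m_r\ge0$ such that $A_S[m_r]\ge\bar m_r$ for all $S>0$. If $\psi(s)=o(s^2)$ as $s\to\infty$, then $A_S[m_r]\to\bar m_r$ as $S\to\infty$.
\end{lemma}

On the other hand, the ARCH equation gives, for $r\ge1$,
\begin{equation}\label{eq:rec}
m_r=a_0+\sum_{j\ge1}a_jm_{r-j},\qquad\textrm{where}\quad m_0=\psi''-(\psi')^2.
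\end{equation}
The negative term $-(\psi')^2$ conflicts with Lemma \ref{lem:fejer} when $\phi$ decays quickly. This leads to our first result.

\begin{theorem}\label{thm:gauss}
Suppose Assumption \ref{ass} holds, and the limit (\ref{eq:k}) is infinite or does not exist. Then $\{X_t\}$ is separated. In particular, this is true for Gaussian innovations, whatever the order and the coefficients of the model.
\end{theorem}

\subsection{Student and other innovations}

If $0<k<\infty$, we need a different argument, which compares two lags. Let $\alpha_r=k^2a_r$, and for $\alpha_r\le1$ let $\gamma_r=\alpha_r/\sqrt{1-\alpha_r}\in[0,\infty]$.

\begin{lemma}\label{lem:tangent}
Suppose Assumption \ref{ass} holds, $0<k<\infty$ and $\{X_t\}$ is not separated. Then $\alpha_r\le1$ for all $r\ge1$, and $0<\gamma_{2r}\le\gamma_r^2$ whenever $a_r>0$.
\end{lemma}

\begin{theorem}\label{thm:student}
Suppose Assumption \ref{ass} holds and $0<k<\infty$. Then $\{X_t\}$ is separated in each of the following cases.
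\begin{itemize}
\item[(i)] $\{X_t\}$ is an ARCH$(p)$ process.
\item[(ii)] $\limsup a_{2r}/a_r^2>k^2$, where $r\to\infty$ through lags with $a_r>0$.
\item[(iii)] $\{X_t\}$ is a GARCH$(1,1)$ process, $\sigma_t^2=(1-b)a_0+aX_{t-1}^2+b\sigma_{t-1}^2$, with standardised $t_\nu$ innovations and $b\ne(\nu-2)a$.
\end{itemize}
\end{theorem}

For the first order ARCH no condition on $k$ is needed.

\begin{theorem}\label{thm:arch1}
Every ARCH$(1)$ process which satisfies Assumption \ref{ass} is separated.
\end{theorem}

\begin{remark}[One lag is not always enough]
Consider the Student ARCH$(1)$ with $\nu>3$ and $a_1=1/(\nu-2)$, which is the reversible model of Pitt and Walker (2005). Here $(X_0,X_1)$ is bivariate Student. This is also the lag one distribution of the stationary process $\{V^{1/2}N_t\}$, where $V$ is a single inverse gamma variable. That process is infinitely divisible, because $V$ is (Grosswald, 1976). Hence Lemma \ref{lem:id} below gives $\mathcal D_1(X)=0$, although $\{X_t\}$ is separated.
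\end{remark}

\section{The squared ARCH process}\label{sec:sq}

We now show that squaring can destroy the separation. A process is called infinitely divisible if all its finite dimensional distributions are. The following lemma uses the construction of Bickel and B\"uhlmann (1997), in which sample paths are stored in a long filter.

\begin{lemma}\label{lem:id}
Every stationary infinitely divisible process is the limit, in finite dimensional distributions, of finite order moving averages with iid Poisson innovations.
\end{lemma}

Let $0<\delta<1/2$ and $\kappa>1+2\delta$, and let $\{\xi_t\}$ be iid with density proportional to $y^{\delta-1}(1+y)^{-\kappa}$ on $(0,\infty)$. This is a rescaled $F$ distribution, with mean $\delta/(\kappa-1-\delta)<1$. We consider the stationary solution of
\begin{equation}\label{eq:Y}
Y_t=\xi_t(1+Y_{t-1}).
\end{equation}
Then $Y_t=X_t^2$, where $\{X_t\}$ is the ARCH$(1)$ process with $a_0=a_1=\delta/(\kappa-1-\delta)$ and symmetric innovations satisfying $Z_t^2=\xi_t/a_1$. A gamma variable with shape $\delta$ is the product of $N_t^2/2$ and an independent beta variable, so Assumption \ref{ass} holds.

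\begin{theorem}\label{thm:sq}
For every $\kappa_0>1$ there is a $\delta_0>0$ such that, if $\delta\le\delta_0$ and $1+2\delta<\kappa\le\kappa_0$, then the squared ARCH process (\ref{eq:Y}) is infinitely divisible. Consequently it is a limit of finite order moving averages, and $\mathcal D_M(Y)=0$ for all $M$.
\end{theorem}

Any coefficient $a_1\in(0,1)$ is obtained by taking $\delta$ small and $\kappa=1+\delta+\delta/a_1$, and any $a_0$ by rescaling. The marginal density of $Y_t$ is proportional to $y^{\delta-1}(1+y)^{\delta-\kappa}$. Thus, by taking $\kappa$ large instead, we obtain examples with any given number of moments. In all these examples $\{X_t\}$ itself is separated, by Theorem \ref{thm:arch1}.

We observe that the conclusion is not special to pairwise methods. For a fixed sample size, the distribution of any almost everywhere continuous statistic of $(Y_1,\ldots,Y_T)$ can be approximated arbitrarily well under a linear model.

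\begin{remark}
Some cases remain open. We do not know whether the squares are separated when the innovations are Gaussian or Student. For the process itself, our results do not cover the line $b=(\nu-2)a$, nor all higher order models with $k<\infty$. The proofs in Section \ref{sec:sep} use compactness, and do not give a numerical lower bound for $\mathcal D_M(X)$.
\end{remark}

\appendix

\section{Proofs}

We first collect some consequences of Assumption \ref{ass}. The solution has the expansion
\begin{equation}\label{eq:volt}
\sigma_t^2=a_0\Big(1+\sum_{l\ge1}\sum_{j_1,\ldots,j_l\ge1}a_{j_1}\cdots a_{j_l}Z^2_{t-j_1}\cdots Z^2_{t-j_1-\cdots-j_l}\Big)
\end{equation}
(Giraitis, Kokoszka and Leipus, 2000). For $r\ge1$, collecting the terms which contain $Z_0^2$ gives $\sigma_r^2=U+VX_0^2$. Here $(\sigma_0^2,U,V)$ is independent of $(Z_0,Z_r)$ and is coordinatewise at least $(a_0,a_0,a_r)$. Moreover,
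\begin{equation}\label{eq:supp}
(a_0,a_0,a_r)\textrm{ belongs to the support of }(\sigma_0^2,U,V).
\end{equation}
To see this, condition on $Z_t^2\le1/n$ for $0<|t|\le n$. By dominated convergence in (\ref{eq:volt}), the conditional means tend to $(a_0,a_0,a_r)$.

Since $\phi(s)=\Ex\phi_Z(s\sigma_0)$ and $\phi_Z$ decreases on $[0,\infty)$, for each $\eta>0$ there is a $c_\eta>0$ such that
\begin{equation}\label{eq:sand}
c_\eta\phi_Z(s\sqrt{a_0+\eta})\le\phi(s)\le\phi_Z(s\sqrt{a_0}).
\end{equation}
Since $\phi(s)=\Ex\exp(-s^2\sigma_0^2W_0/2)$, the function $\psi$ is increasing and concave in $s^2$. Thus $\psi(s)\le s^2\Ex(X_0^2)/2$, and $\psi'(s)/s$ is positive, bounded and nonincreasing on $(0,\infty)$. Finally, for $j\ge1$, $X_{-j}^2$ is increasing and $\phi_Z(s\sigma_0)$ is decreasing in the independent variables $Z_t^2$. Their covariance is therefore not positive (Harris' inequality), so
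\begin{equation}\label{eq:harris}
0\le m_{-j}(s)\le\Ex(X_0^2).
\end{equation}

\subsection{Proof of Theorem \ref{thm:gauss}}

{\bf PROOF of Lemma \ref{lem:ridge}} Choose linear processes $L^{(n)}$ with $D_n(X,L^{(n)})\to0$. We pass to subsequences whenever necessary. As $F$ has a positive density, we may assume that the quantile covariances converge almost everywhere at every lag, and that the marginal distribution functions converge almost everywhere to some $H$. Lag zero gives
\[
H(x)(1-H(y))=F(x)(1-F(y))\quad\textrm{for almost all }x<y.
\]
Hence $H=cF$ and $1-H=(1-F)/c$ for a constant $c$, which must be one. It follows that all bivariate distributions of $L^{(n)}$ converge to those of $X$. Let $Y$ be a weak limit of $(L^{(n)}_{t_1},L^{(n)}_{t_2},L^{(n)}_{t_3})$.

For large $n$ the innovations are nondegenerate, so $\theta^{(n)}_j\to0$ as $|j|\to\infty$, and we normalise so that $\max_j|\theta_j^{(n)}|=1$. Let $\chi_n$ be the squared modulus of the characteristic function of the innovations, which is itself a characteristic function. Then
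\[
|\Ex e^{iv'Y}|^2=\lim_n\prod_{i\ge1}\chi_n(v'c_i^{(n)}),
\]
where $c_1^{(n)},c_2^{(n)},\ldots$ are the nonzero vectors $(\theta^{(n)}_{j+t_1},\theta^{(n)}_{j+t_2},\theta^{(n)}_{j+t_3})$ in order of decreasing norm, followed by zeros if there are finitely many. We have $\chi_n(s)\ge|\Ex\exp(isL_0^{(n)})|^2$. Thus the corresponding distributions are tight, and $\chi_n\to\chi\ge\phi^2$ locally uniformly. Put $\ell_0=-\frac12\log\chi$. Then $0\le\ell_0\le\psi$, so $\chi$ has a finite variance and $\ell_0$ is twice continuously differentiable.

If $\chi\equiv1$, the product comes from a null array, and its limit is infinitely divisible by Khinchin's theorem (Sato, 1999, Theorem 9.3). Otherwise $\ell_0(x)\ge\eta x^2$ near zero, for some $\eta>0$. We may assume $c_i^{(n)}\to c_i$ for each $i$. For each coordinate $l$ we have $\sum_i\ell_0(sc_{i,l})\le\psi(s)$, so $\sum_i|c_i|^2<\infty$. Let $i_n\to\infty$ so slowly that $c^{(n)}_{i_n}\to0$ and the product over $i\le i_n$ tends to $\exp(-2\sum_i\ell_0(v'c_i))$. This limit is positive and continuous. The remaining factors come from a null array, so their product converges to an infinitely divisible characteristic function.

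In both cases the infinitely divisible factor is symmetric. It has a finite variance, since $\psi(s)=O(s^2)$. Its L\'evy--Khinchin formula, with the Gaussian covariance written as a sum of rank one matrices, gives (\ref{eq:ridge}). \hfill$\Box$

\vspace{3mm}
\noindent{\bf PROOF of Lemma \ref{lem:fejer}} We apply Lemma \ref{lem:ridge} to three times which include $0$ and $r$, and denote the corresponding coordinates of $c$ by $c_0$ and $c_r$. The characteristic function $\phi_r(s,t)$ of $(X_0,X_r)$ is real and even in $t$. Therefore
\[
m_r(s)=-\partial_t^2\log\phi_r(s,t)\big|_{t=0}=\int c_r^2\ell''(sc_0)d\Pi.
\]
Integrating twice gives
\[
A_S[m_r]=\int_{c_0=0}c_r^2\ell''(0)d\Pi+\int_{c_0\ne0}c_r^2\frac{2\ell(Sc_0)}{(Sc_0)^2}d\Pi.
\]
Both terms are nonnegative, and we call the first $\bar m_r$. If $\psi(s)=o(s^2)$, then $x^2/2$ does not occur in the second term, and $\ell_0(x)=o(x^2)$. Since $\ell(x)/x^2$ is bounded, this term tends to zero by dominated convergence. \hfill$\Box$

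\vspace{3mm}
\noindent{\bf PROOF of Theorem \ref{thm:gauss}} Suppose that $\{X_t\}$ is not separated, and let $r\ge1$ be the smallest lag with $a_r>0$. By (\ref{eq:rec}),
\begin{equation}\label{eq:avg}
a_rA_S[(\psi')^2]=a_0+\frac{2a_r\psi(S)}{S^2}+\sum_{j>r}a_jA_S[m_{r-j}]-A_S[m_r].
\end{equation}
By (\ref{eq:harris}) and Lemma \ref{lem:fejer}, the right hand side is bounded above. Hence $\int_0^S(\psi')^2=O(S)$, and $\psi(S)=O(S)$. We can now use the second part of Lemma \ref{lem:fejer} in (\ref{eq:avg}), which shows that $A_S[(\psi')^2]\to q^2$ for some $q\in[0,\infty)$.

The function $\int_0^S(\psi')^2$ is increasing and its integral is $q^2S^2/2+o(S^2)$, so it equals $q^2S+o(S)$. For $\lambda>1$ we have $\psi'\le\lambda\psi'(S)$ on $[S,\lambda S]$ and $\psi'\ge\psi'(S)/\lambda$ on $[S/\lambda,S]$. Integrating $(\psi')^2$ over these intervals and letting $\lambda\downarrow1$ gives $\psi'(S)\to q$. By (\ref{eq:sand}), the limit (\ref{eq:k}) exists and is finite, and
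\begin{equation}\label{eq:slope}
\psi'(s)\to k\sqrt{a_0}\quad\textrm{as }s\to\infty.
\end{equation}
This proves the theorem. \hfill$\Box$

\subsection{Proofs of Theorems \ref{thm:student} and \ref{thm:arch1}}

{\bf PROOF of Lemma \ref{lem:tangent}} We rescale $\{X_t\}$ so that $a_0=k^{-2}$. By (\ref{eq:sand}) we then have $\psi(s)/s\to1$. Define
\[
h_r(s,t)=\max\{su+tv:\ u^2\le1,\ \alpha_ru^2+v^2\le1\}.
\]
We first show that $h_r$ describes the decay of $\phi_r$. Integrating out $N_r$ and $N_0$ gives
\begin{equation}\label{eq:phir}
\phi_r(s,t)=\Ex\Big[(\sigma_0^2W_0Q)^{-1/2}\exp\Big(-\frac{t^2W_rU}2-\frac{s^2}{2Q}\Big)\Big],\quad Q=\frac1{\sigma_0^2W_0}+t^2W_rV.
\end{equation}
By de Bruijn's Tauberian theorem (Bingham, Goldie and Teugels, 1987, Theorem 4.12.9), the relation $-\log\Ex e^{-s^2W_0/2}\sim ks$ is equivalent to
\begin{equation}\label{eq:db}
-\log P(W_0\le w)\sim k^2/(2w)\quad\textrm{as }w\downarrow0.
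\end{equation}
Fix $t\ne0$ and $p_1,p_2>0$. In the expression for $\phi_r(\lambda s,\lambda t)$, restrict $(\sigma_0^2,U,V)$ to a small neighbourhood of $(a_0,a_0,a_r)$, and restrict $\lambda W_0$ and $\lambda W_r$ to small neighbourhoods of $k^2/p_1$ and $k^2p_2/t^2$. By (\ref{eq:supp}), (\ref{eq:db}) and independence,
\[
\limsup_{\lambda\to\infty}-\frac{\log\phi_r(\lambda s,\lambda t)}\lambda\le\frac{p_1}2+\frac{t^2}{2p_2}+\frac{p_2}2+\frac{s^2}{2(p_1+\alpha_rp_2)}.
\]
The right hand side is the maximum over $(u,v)\in\mathbb R^2$ of
\[
su+tv+\tfrac12p_1(1-u^2)+\tfrac12p_2(1-\alpha_ru^2-v^2).
\]
By Lagrange duality its infimum over $p_1,p_2$ is $h_r(s,t)$. Thus
\begin{equation}\label{eq:up}
\limsup_{\lambda\to\infty}-\lambda^{-1}\log\phi_r(\lambda s,\lambda t)\le h_r(s,t),\qquad t\ne0.
\end{equation}

Next suppose that $\alpha_j\le1$ for all $j\ge1$, and let $|u|<1$. The variable $U-Vu^2$ is the value of $\sigma_r^2$ when the recursion is run with $X_0^2$ replaced by $-u^2$. In that recursion $\sigma_j^2\ge a_0-a_ju^2>0$ for all $j\ge1$, by induction. Using $s^2/(2Q)\ge su-u^2Q/2$ in (\ref{eq:phir}), we obtain
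\[
\phi_r(s,t)\le e^{-su}\,\Ex\big[e^{k^2u^2/(2W_0)}\big]\,\phi_Z\big(t\sqrt{a_0-a_ru^2}\big).
\]
The expectation is finite by (\ref{eq:db}). Optimising over $u$ and using (\ref{eq:up}) gives
\begin{equation}\label{eq:lim}
-\lambda^{-1}\log\phi_r(\lambda s,\lambda t)\to h_r(s,t),\qquad t\ne0,\quad\textrm{if all }\alpha_j\le1.
\end{equation}

We now apply Lemma \ref{lem:ridge} to the times $0,r,2r$. As $\psi(s)=O(s)$, the function $x^2/2$ does not occur. For $1<p<2$, a change of variables in (\ref{eq:ridge}) gives
\[
(p-1)\int_0^\infty\Psi(\lambda v)\lambda^{-1-p}d\lambda=\int|v'x|^p\,\Sigma_p(dx),
\]
where $\Sigma_p$ is a positive measure on the unit sphere of $\mathbb R^3$. As $p\downarrow1$, every limit point of the left hand side lies between the lower and upper limits of $\Psi(\lambda v)/\lambda$ as $\lambda\to\infty$. For the coordinate vectors these limits are one. Hence the masses of $\Sigma_p$ stay bounded, and there is a weak limit point $\Sigma$ with $\int|x_i|d\Sigma=1$ for $i=1,2,3$.

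By (\ref{eq:up}), $\int|x_1+tx_2|d\Sigma\le h_r(1,t)$. Letting $t\to0$ gives $h_r(1,0)\ge1$, that is $\alpha_r\le1$. Since $r$ is arbitrary, (\ref{eq:lim}) applies. Thus for $i<j$ and $l=(j-i)r$ we have $\int|sx_i+x_j|d\Sigma=h_l(s,1)$. Differentiating at $s$ and $-s$, we find that under the probability measure $|x_i|d\Sigma$ the ratio $|x_j/x_i|$ has the distribution function
\[
\partial_sh_l(s,1)=\min\Big\{1,\frac s{\sqrt{\alpha_l^2+\alpha_ls^2}}\Big\},\qquad s>0
\]
(equal to one if $\alpha_l=0$). Therefore the essential supremum of this ratio is $\gamma_l$, and the ratio is almost surely positive if $\alpha_l>0$.

If $a_r>0$, it follows that $\Sigma$-almost everywhere on $\{x_1\ne0\}$ we have $0<|x_2/x_1|\le\gamma_r$, and then $0<|x_3/x_2|\le\gamma_r$. Hence $0<|x_3/x_1|\le\gamma_r^2$, which gives $0<\gamma_{2r}\le\gamma_r^2$. \hfill$\Box$

\vspace{3mm}
\noindent{\bf PROOF of Theorem \ref{thm:student}} Suppose that $\{X_t\}$ is not separated. In case (i), take $r$ to be the largest lag with $a_r>0$. Then $\gamma_{2r}=0$, which contradicts Lemma \ref{lem:tangent}. In case (ii) the lemma is contradicted because $\gamma_r=k^2a_r(1+o(1))$ as $r\to\infty$. In case (iii) we have $a_j=ab^{j-1}$ and $k^2=\nu-2$, so (i) and (ii) cover $b=0$ and $b>k^2a$.

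It remains to consider $0<b<k^2a$. For $x>0$, $\phi_Z(x)$ is proportional to $x^{\nu/2}K_{\nu/2}(kx)$, where $K_{\nu/2}$ is the modified Bessel function. Hence
\[
\phi_Z''(x)=k^2\phi_Z(x)+\frac{\nu-1}x\phi_Z'(x),\qquad-\phi_Z'\le k\phi_Z,\qquad\phi_Z(x)\le C(1+x)^\nu e^{-kx}.
\]
Let $w(s)=\Ex[\sigma_0^2\phi_Z(s\sigma_0)]/\phi(s)\ge a_0$. The first relation gives $m_0=-k^2w+(\nu-1)\psi'(s)/s$, and so
\[
m_1(s)=(1-b)a_0-(k^2a-b)w(s)+a(\nu-1)\psi'(s)/s.
\]
By (\ref{eq:slope}), $A_S[m_0]\to-k^2a_0$ and $A_S[\psi'(s)/s]=O(S^{-1}\log S)$. Thus $A_S[w]\to a_0$, and the inequality $A_S[m_1]\ge\bar m_1$ of Lemma \ref{lem:fejer} becomes
\[
(k^2a-b)A_S[w-a_0]\le a(\nu-1)A_S[\psi'(s)/s].
\]
Therefore $\int_0^S(w-a_0)=O(\log S)$. The second relation and the Cauchy--Schwarz inequality give $\psi'\le k\sqrt w\le k\sqrt{a_0}+k(w-a_0)/(2\sqrt{a_0})$. Hence, for some $C$ and all large $S$,
\begin{equation}\label{eq:low}
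\phi(S)\ge S^{-C}e^{-k\sqrt{a_0}S}.
\end{equation}
On the other hand,
\[
\phi(S)\le\phi_Z(\sqrt{a_0}S)\,P(\sigma_0\le\sqrt{a_0}+S^{-1/2})+\phi_Z(\sqrt{a_0}S+S^{1/2}).
\]
We have $\sigma_0^2-a_0\ge a_0\sum_{j\ge1}a_jZ_{-j}^2$, where all the $a_j$ are positive and $Z_t$ has a bounded density. Thus the probability above is $O(S^{-n})$ for every $n$. With the third relation this contradicts (\ref{eq:low}). \hfill$\Box$

\vspace{3mm}
\noindent{\bf PROOF of Theorem \ref{thm:arch1}} Suppose that $\{X_t\}$ is not separated. By Theorems \ref{thm:gauss} and \ref{thm:student}(i) we must have $k=0$, so $\psi'(s)\to0$ by (\ref{eq:slope}). Since $m_1=a_0+a_1(\psi''-(\psi')^2)$, we obtain $\bar m_1=a_0$. Lemma \ref{lem:fejer} now gives
\[
\int_0^S\Big(1-\frac sS\Big)\psi'(s)^2ds\le\frac{\psi(S)}S\to0.
\]
The left hand side increases to $\int_0^\infty(\psi')^2>0$, which is a contradiction. \hfill$\Box$

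\subsection{Proof of Theorem \ref{thm:sq}}

{\bf PROOF of Lemma \ref{lem:id}} Let $\{Y_t\}$ be the process, and let $\Lambda(v)$ be its log characteristic function at a finitely supported sequence $v$. Fix $n$. The distribution of $(Y_1,\ldots,Y_n)$ is a weak limit of compound Poisson distributions whose L\'evy measures put a common mass $\rho$ on each of finitely many points $x_1,\ldots,x_m$ (repetitions are allowed). Form a filter by writing the blocks $x_1,\ldots,x_m$ one after the other, separated by $n$ zeros, and use Poisson innovations with mean $\rho/n$.

If $v$ is supported on $\{1,\ldots,d\}$ with $d\le n$, the log characteristic function of this moving average is
\[
\frac\rho n\sum_{h\in\mathbb Z}\sum_{j=1}^m\Big(\exp\Big(i\sum_{t=1}^nv_{t+h}x_{j,t}\Big)-1\Big).
\]
Along the approximating sequence it tends to $n^{-1}\sum_h\Lambda((v_{t+h})_{t=1}^n)$. By stationarity $n-d+1$ of these terms equal $\Lambda(v)$. At most $2d$ others are nonzero, and these are bounded in $n$. Letting $n\to\infty$ and taking a diagonal sequence gives the result. \hfill$\Box$

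\vspace{3mm}
In the remainder, $B$, $C$ and $C'$ denote constants which depend only on $\kappa_0$. We identify densities with measures, and write $\mathbf e$ for the unit mass at the origin. Let
\[
u(z)=\frac z{1+z},\qquad K(z)=z^{\delta-1}(1+z)^{-\kappa-\delta},\qquad z>0.
\]
The positivity in the next lemma is a continuous form of the argument of Kaluza (1928) on reciprocals of log-convex series. The inequality (\ref{eq:mu}) is what allows us to pass to higher dimensions.

\begin{lemma}\label{lem:mu}
Suppose $1\le\kappa\le\kappa_0$ and $\delta$ is small enough, depending only on $\kappa_0$. There are finite positive measures $\mu_n$ on $[0,\infty)$, with $\mu_0=\mathbf e$, such that $u^nK=K*\mu_n$ and
\begin{equation}\label{eq:mu}
\mu_i*\mu_j\le B\delta(i\wedge j)^{-\kappa}\mu_{i+j},\qquad i,j\ge1.
\end{equation}
\end{lemma}
PROOF. We have $K(z)=\int_0^\infty e^{-zt}g(t)dt$, where $g(t)$ is proportional to
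\[
t^\kappa\int_0^1(1-x)^{-\delta}x^{\kappa+\delta-1}e^{-tx}dx.
\]
In particular $g(2t)\le2^\kappa g(t)$. The Laplace transform $\hat K(w)=\int g(t)(w+t)^{-1}dt$ is a Stieltjes function.

We first estimate $\hat K$. For $\arg w=\vartheta\in[0,\pi]$, rotate the integral $\int K(z)e^{-wz}dz$ to the ray $\arg z=-3\vartheta/4$. Put $\zeta=(1+|w|)|z|$. On this ray $(1+z)^{-\kappa-\delta}e^{-wz}$ is $1+O(\zeta)$ for $\zeta\le1$, and is $O(1/\zeta)$ for $\zeta>1$. Therefore
\[
\hat K(w)=(1+|w|)^{-\delta}\big(\delta^{-1}e^{-3i\delta\vartheta/4}+O(1)\big),
\]
uniformly in $w$, $\delta\le1/2$ and $\kappa$. For small $\delta$ it follows that $\delta(1+|w|)^\delta|\hat K(w)|$ lies in $[1/2,2]$, up to and including the negative axis.

The reciprocal of a Stieltjes function is a complete Bernstein function (Schilling, Song and Vondra\v cek, 2012, Theorem 7.3). Together with the estimate above and Stieltjes inversion, this gives
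\[
\frac1{\hat K(w)}=\frac1{\hat K(0)}+\int_0^\infty(1-e^{-wz})\varrho(z)dz,\qquad\varrho(z)=\int_0^\infty\frac{e^{-zt}g(t)}{|\hat K(-t+i0)|^2}dt.
\]
The function $\varrho$ is decreasing, and the bounds on $g$ and $\hat K$ show that $\varrho(z/2)\le C\varrho(z)$.

For a function $h$, let $Th(z)=\int_0^z(h(z)-h(x))K(x)\varrho(z-x)dx$. If $h(z)=1-e^{-\lambda z}$, the Laplace transform of $Th$ is
\[
\hat K(w+\lambda)\Big(\frac1{\hat K(w+\lambda)}-\frac1{\hat K(w)}\Big)=\frac{\widehat{hK}(w)}{\hat K(w)},
\]
so $K*Th=hK$. By mixing over $\lambda$, this identity extends to $h(z)=1-(1+z)^{-l}$, and by linearity to $h=u^n$. Thus for $n\ge1$ we can take $\mu_n=T(u^n)$, which is positive because $u$ is increasing.

To prove (\ref{eq:mu}) we write $\mu_n=u^nM_n$, where
\[
M_n(z)=z\int_0^1\Big[1-\Big(1-\frac{1-x}{1+xz}\Big)^n\Big]K(xz)\varrho((1-x)z)dx.
\]
Clearly $M_n$ increases with $n$. If $z$ is replaced by $z'\in[z/2,z]$, the square bracket at most doubles, by concavity of $y\mapsto1-(1-y)^n$. The other factors increase by at most a constant factor. Hence $M_n(z')\le CM_n(z)$, and
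\begin{equation}\label{eq:far}
\mu_j(z-x)\le Cu(z)^jM_{i+j}(z),\qquad0\le x\le z/2.
\end{equation}
Next, the identity $K*\mu_i=u^iK$ gives
\[
\int_0^{z/2}\mu_i\cdot\int_0^{z/4}K\le\int_0^{3z/4}u^iK,\qquad\textrm{where}\quad\int_0^{z/4}K\ge\frac{(z\wedge1)^\delta}{C\delta}.
\]
For $x\le3z/4$ we have $u(x)/u(z)\le1-1/(4(1+x))$, and also $u(x)/u(z)\le2x/(z\wedge1)$. Splitting the integral at $x=1$, we obtain
\[
\frac1{u(z)^i}\int_0^{3z/4}u^iK\le2\Big(\frac78\Big)^{i-1}(z\wedge1)^\delta+I(z>1)\int_1^\infty\frac{e^{-i/(8x)}}{x^{\kappa+1}}dx\le\frac{C(z\wedge1)^\delta}{i^\kappa}.
\]
Therefore $\int_0^{z/2}\mu_i\le C\delta i^{-\kappa}u(z)^i$. Combining this with (\ref{eq:far}) gives
\[
\int_0^{z/2}\mu_i(x)\mu_j(z-x)dx\le C\delta i^{-\kappa}\mu_{i+j}(z).
\]
The other half of the convolution is bounded by exchanging $i$ and $j$. \hfill$\Box$

\vspace{3mm}
\noindent{\bf PROOF of Theorem \ref{thm:sq}} Since $1+y+z=(1+y)(1+z)(1-u(y)u(z))$, the transition density of (\ref{eq:Y}) from $y$ to $z$ is a constant multiple of
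\[
(1+y)^{-\delta}z^{\delta-1}(1+z)^{-\kappa}(1-u(y)u(z))^{-\kappa}.
\]
For $j\ge0$, let $P_{n,j}$ be the measure on $[0,\infty)^n$ with density
\[
u(y_1)^j\prod_{t=1}^nK(y_t)\prod_{t=1}^{n-1}(1-u(y_t)u(y_{t+1}))^{-\kappa}.
\]
Up to a constant, $P_{n,0}$ is the distribution of the chain started at $Y_0=0$, reweighted by $(1+Y_n)^{-\delta}$. In particular all these measures are finite. Write $(1-x)^{-\kappa}=\sum_{i\ge0}d_ix^i$. The $d_i$ are nondecreasing and $d_i\le Ci^{\kappa-1}$ for $i\ge1$, so
\begin{equation}\label{eq:d}
d_id_{i'}\le C(i\wedge i')^{\kappa-1}d_{i+i'},\qquad i,i'\ge1.
\end{equation}

We prove the following two statements by induction on $n$, for all $\delta$ below a threshold which does not depend on $n$.
\begin{itemize}
\item[(a)] $P_{n,0}$ is proportional to an infinitely divisible distribution.
\item[(b)] $P_{n,j}=P_{n,0}*R_j$, where the $R_j$ are finite positive measures, $R_0=\mathbf e$, and $R_i*R_j\le4B\delta(i\wedge j)^{-1/2}R_{i+j}$ for $i,j\ge1$.
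\end{itemize}
For $n=1$, (b) follows from Lemma \ref{lem:mu}. Statement (a) holds because every completely monotone density is infinitely divisible (the Goldie--Steutel theorem; see Sato, 1999, Theorem 51.6).

Suppose that (a) and (b) hold for $n$. Expanding the factor which links the first two coordinates gives
\begin{equation}\label{eq:step}
P_{n+1,j}=\sum_{i\ge0}d_i(u^{i+j}K)\otimes P_{n,i}=(K\otimes P_{n,0})*H_j,\qquad H_j=\sum_{i\ge0}d_i\,\mu_{i+j}\otimes R_i.
\end{equation}
Let $j,j'\ge1$ and $m=j\wedge j'$. We have
\[
H_j*H_{j'}=\sum_{l\ge0}\sum_{i+i'=l}d_id_{i'}(\mu_{i+j}*\mu_{i'+j'})\otimes(R_i*R_{i'}).
\]
We bound the inner sum by a multiple of $d_l\,\mu_{l+j+j'}\otimes R_l$, which is the $l$th term of $H_{j+j'}$. There are at most two terms with $i\wedge i'=0$, and by (\ref{eq:mu}) each contributes a factor of at most $B\delta m^{-\kappa}$. For the others put $h=i\wedge i'$. By (\ref{eq:mu}), (\ref{eq:d}) and (b), together they contribute at most
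\[
2\sum_{h\ge1}Ch^{\kappa-1}\,\frac{B\delta}{(h+m)^\kappa}\,\frac{4B\delta}{h^{1/2}}\le8CB^2\delta^2\sum_{h\ge1}\frac1{h^{1/2}(h+m)}\le\frac{C'\delta^2}{m^{1/2}}.
\]
Thus, when $\delta$ is small enough,
\begin{equation}\label{eq:HH}
H_j*H_{j'}\le3B\delta m^{-1/2}H_{j+j'}.
\end{equation}

Now write $H_0=\mathbf e+f$, and apply the same calculation to $f*H_j$ and $f*f$. For each $l$ there is at most one term with $i\wedge i'=0$, which contributes at most $B\delta$. The remaining terms contribute at most $8CB^2\delta^2\sum_hh^{-3/2}$. Hence, for small $\delta$,
\begin{equation}\label{eq:fH}
f*H_j\le\tfrac14H_j\quad(j\ge1),\qquad f*f\le\tfrac14f.\end{equation}
The second inequality shows that $f$ has mass at most $1/4$, so the series below converge in total variation. It also shows that
\[
\log(\mathbf e+f)=\sum_{h\ge1}f^{*(2h-2)}*\Big(\frac f{2h-1}-\frac{f*f}{2h}\Big)\ge0.
\]
Therefore $H_0$ is proportional to a compound Poisson distribution, and (\ref{eq:step}) gives (a) for $n+1$.

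For $j\ge1$ define
\[
\tilde R_j=H_j*(\mathbf e+f)^{*(-1)}=(H_j-f*H_j)*\sum_{h\ge0}f^{*2h}.
\]
Then $P_{n+1,j}=P_{n+1,0}*\tilde R_j$, and $\tilde R_j\ge\frac34H_j$ by (\ref{eq:fH}). Moreover $\tilde R_j=H_j-f*\tilde R_j\le H_j$. Thus (\ref{eq:HH}) gives
\[
\tilde R_j*\tilde R_{j'}\le H_j*H_{j'}\le4B\delta m^{-1/2}\tilde R_{j+j'},
\]
which is (b) for $n+1$. This completes the induction.

It remains to pass to the stationary process. Fix $d$, let $n=2m+d$, and consider the coordinates $m+1,\ldots,m+d$ under the normalised $P_{n,0}$. By (a) their distribution is infinitely divisible. In (\ref{eq:Y}), restarting the chain at zero at time $s$ changes $Y_t$ by $Y_s\xi_{s+1}\cdots\xi_t$, whose mean is $O(a_1^{t-s})$. Thus, as $m\to\infty$, the block converges to a stationary block under the unweighted chain. Also, the bounded weight $(1+Y_n)^{-\delta}$ has mean bounded away from zero, and it differs by $o_p(1)$ from a variable which is independent of the block. Hence the reweighting has no effect in the limit.

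Infinite divisibility is preserved by weak limits, so $\{Y_t\}$ is infinitely divisible. Lemma \ref{lem:id} gives the approximating moving averages. Since $Y_t$ has a continuous distribution, their quantile covariances converge pointwise to those of $\{Y_t\}$, and $\mathcal D_M(Y)=0$ by bounded convergence. \hfill$\Box$

\end{document}
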